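\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Informal Statement of Theorem~\ref{#1}.}\itshape}{\par\medskip}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+^\circ}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gda}{\texttt{GDA}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{The Stable Points of Gradient Descent-Ascent with a Finite Timescale Separation: Exact Criteria and Optimal Thresholds}
\author{Claude}
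\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which critical points of a smooth zero-sum game attract gradient descent-ascent when the maximizer's learning rate is $\tau$ times the minimizer's. \citet{FR} proved that if the maximizer's Hessian and the associated Schur complement are nonsingular, then a critical point is linearly stable for all large $\tau$ exactly when it is a differential Stackelberg equilibrium. We strengthen this theorem in three ways. First, we remove both hypotheses and give a necessary and sufficient condition that holds at every critical point. It decides the cases left open by the first-order criteria of later work, and it extends to constant-step gradient descent-ascent and extragradient. Second, we find the optimal dimension-free ratio beyond which the equivalence holds. It is $\bar\kappa^2$, where $\bar\kappa$ is the condition number associated with the maximizer's Hessian. If only the top eigenvalue of that Hessian is nonzero by assumption, with condition number $\kappa$, it is $(\kappa+\sqrt{\kappa^2+\kappa})^2$. Thus the linear ratio known to stabilize equilibria does not eliminate spurious attractors. Third, beyond these thresholds we characterize nonlinear stability in terms of local minmax equilibria themselves, strict or not.
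\end{abstract}

\section{Introduction}
We consider the two-player zero-sum game
\[
\min_{x_1\in\R^{n_1}}\max_{x_2\in\R^{n_2}}f(x_1,x_2),
\]
where $f$ is twice continuously differentiable and no convexity or concavity is assumed. Adversarial training and generative adversarial networks lead to such games. The basic method for them is gradient descent-ascent:
\[
x_1^+=x_1-\gamma_1D_1f(x_1,x_2),\qquad x_2^+=x_2+\gamma_2D_2f(x_1,x_2).
\]
The \emph{timescale separation} $\tau=\gamma_2/\gamma_1$ affects which critical points attract the iterates. For $\tau=1$, some attractors are not equilibria of the game \citep{DP,MRS}. \citet{JNJ} related the attractors in the limit $\tau\to\infty$ to local minmax equilibria. The main theorem of \citet[Sec.~3.2]{FR} is a version for finite ratios. It assumes that $D_2^2f$ and the Schur complement of the Hessian are nonsingular at a critical point. It concludes that the point is linearly stable for all $\tau$ beyond some $\tau^\ast$ exactly when it is a differential Stackelberg equilibrium, that is, when it satisfies the second-order sufficient condition for a local minmax.

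Parts of this picture have since been sharpened. \citet{LFDJ} found the worst-case ratio needed to stabilize a differential Stackelberg equilibrium. \citet{CKK} obtained the asymptotics of the spectrum when $D_2^2f$ is singular, and used the first correction term as a stability test. Three questions remain. What is the exact criterion at an arbitrary critical point? How large must $\tau$ be before the \emph{spurious} points lose stability, a question raised by \citet[Sec.~3.3]{FR}? Does the equivalence persist for the nonlinear dynamics, with local minmax equilibria in place of a sufficient condition for them?

\subsection{Contributions}
Our first result has no hypothesis on the critical point. Let $\cS(w)$ be the Schur complement obtained after replacing $D_2^2f$ by $D_2^2f-wI$.

\begin{informal}{thm:large}
A critical point is linearly stable for all large $\tau$ if and only if the full Hessian is nonsingular, $D_2^2f\preceq0$, and the eigenvalues of $\cS(it)$ have positive real part for all small $t>0$.
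\end{informal}

The last condition is a sign test on finitely many Laurent coefficients. The number of coefficients needed grows with the dimension (Proposition~\ref{prop:depth}), so the first correction term cannot settle the question. Theorem~\ref{thm:discrete} gives the corresponding criteria for gradient descent-ascent and extragradient with a given step size $\gamma_2$.

We next fix the ratio. An idea from the theory of reciprocal networks \citep{Wil} shows that the stable points are the differential Nash equilibria of tilted copies of the game (Theorem~\ref{thm:tilt}). Together with a Lyapunov function, this gives explicit thresholds.

\begin{informal}{thm:threshold}
Let $L$ bound the norms of the Hessian blocks. If all eigenvalues of $D_2^2f$ have modulus at least $L/\bar\kappa$, then for each $\tau>\bar\kappa^2$ the point is linearly stable if and only if it is a differential Stackelberg equilibrium. If the top eigenvalue has modulus $L/\kappa$, the same holds for each $\tau>(\kappa+\sqrt{\kappa^2+\kappa})^2$, whatever the other eigenvalues are. Neither threshold can be lowered.
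\end{informal}

Equilibria are already stable for $\tau>\bar\kappa$ \citep{LFDJ}. The two directions of the equivalence therefore require ratios of different orders. Finally, we go beyond linearization.

\begin{informal}{thm:nonlinear}
Suppose that the maximizer's response is regular, which includes the case of nonsingular $D_2^2f$. Beyond an explicit ratio, a critical point is asymptotically stable if and only if it is a local minmax equilibrium and is isolated among critical points. In the analytic case, it is Lyapunov stable if and only if it is a local minmax equilibrium.
\end{informal}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the classical results we use. Section~\ref{sec:stability} treats linear stability in continuous time, and Section~\ref{sec:convergence} treats the nonlinear and discrete dynamics. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and remaining questions. Every sketched proof is given in full in the appendices.

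\section{Preliminaries}\label{sec:prelim}
Throughout, $f\in C^2(\R^{n_1}\times\R^{n_2},\R)$ with $n_1,n_2\geq1$. Norms are Euclidean or the induced operator norms, and $\Cp$ is the open right half-plane.

\subsection{Game Theoretic Preliminaries}
Player~1 is the leader and player~2 is the follower. At a critical point $x^\ast$ of $f$, write
\[
A=D_1^2f(x^\ast),\quad B=D_{12}f(x^\ast),\quad C=-D_2^2f(x^\ast),\quad H=\bmat{A&B\\B^\top&-C}.
\]
If $C$ is nonsingular, the Schur complement is $S=A+BC^{-1}B^\top$, and $H$ is congruent to $\diag(S,-C)$.

\begin{definition}[Local Minmax Equilibrium; {\citealp[Lem.~16]{JNJ}}]
The point $x^\ast$ is a local minmax equilibrium if $x_2^\ast$ locally maximizes $f(x_1^\ast,\cdot)$ and, for every sufficiently small $\epsilon>0$, $x_1^\ast$ locally minimizes $x_1\mapsto\max_{\|x_2-x_2^\ast\|\leq\epsilon}f(x_1,x_2)$.
\end{definition}

\begin{definition}[Differential Equilibria; see \citealp{FR}]
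A critical point is a differential Nash equilibrium if $C\succ0$ and $A\succ0$. It is a differential Stackelberg equilibrium if $C\succ0$ and $S\succ0$.
\end{definition}

\subsection{Gradient-Based Learning Algorithms}
Let $g=(D_1f,-D_2f)$, $\Lambda_\tau=\diag(I_{n_1},\tau I_{n_2})$ and $\Sigma=\diag(I_{n_1},-I_{n_2})$. The $\tau$-\gda{} update is $x^+=x-\gamma_1\Lambda_\tau g(x)$, and the extragradient update is $x^+=x-\gamma_1\Lambda_\tau g(x-\gamma_1\Lambda_\tau g(x))$. Both discretize the flow
\begin{equation}\label{eq:flow}
\dot x=-\Lambda_\tau g(x).
\end{equation}
The Jacobian of $\Lambda_\tau g$ at $x^\ast$ is
\[
J_\tau=\Lambda_\tau\Sigma H=\bmat{A&B\\-\tau B^\top&\tau C}.
\]
The two updates have Jacobian $R(-\gamma_1J_\tau)$ at $x^\ast$, with $R(z)=1+z$ and $R(z)=1+z+z^2$ respectively.

\subsection{Dynamical Systems Primer}
We call $x^\ast$ \emph{$\tau$-stable} if $\spec(J_\tau)\subset\Cp$. This is the linear notion of stability used by \citet{FR}. A rest point is \emph{Lyapunov stable} if, for each neighborhood, all trajectories starting close enough remain in it. It is \emph{asymptotically stable} if nearby trajectories also converge to it. An eigenvalue of $J_\tau$ with negative real part rules out Lyapunov stability, both for \eqref{eq:flow} and for $\tau$-\gda{} with any $\gamma_1>0$. We use three further classical results.

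\paragraph{Lyapunov's theorem \citep[Ch.~4]{Kha}.} A real matrix $M$ has $\spec(M)\subset\Cp$ if and only if $PM+M^\top P\succ0$ for some $P\succ0$. In that case, every symmetric $P$ with $PM+M^\top P\succ0$ is positive definite.

\paragraph{Rellich's theorem \citep[Thm.~II.6.1]{Kat}.} Let the matrix $F(w)$ be holomorphic near $w=0$ and Hermitian for real $w$. For all complex $w$ near $0$, its eigenvalues, with multiplicity, are given by holomorphic functions that are real for real $w$.

\paragraph{The \L{}ojasiewicz inequality \citep{Loj}.} If $V$ is real analytic near $0$ and $V(0)=0$, then $|V|^\theta\leq c_0\|\nabla V\|$ near $0$ for some $\theta\in(0,1)$ and $c_0>0$.

\section{Stability of Continuous Time GDA at Arbitrary Critical Points}\label{sec:stability}

\subsection{Preliminary Observations}
We first look at what happens when either nonsingularity hypothesis fails.

\begin{example}\label{ex:singular}
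For $f=\frac12x_1^2+x_1x_2+x_2^4$, the Jacobian at the origin has trace $1$ and determinant $\tau$. The origin is $\tau$-stable for every $\tau$, but it is not a local minmax equilibrium \citep[compare][Sec.~6]{HS}. For $f=-\frac12x_1^2+x_1x_2$, the origin is the only critical point and is a local minmax equilibrium. The trace is now $-1$, so it is unstable for every $\tau$.
\end{example}

\begin{example}\label{ex:flat}
For $f=x_1^4-(x_2-\rho x_1)^2$ with $\rho>0$, the origin is the only critical point and is a local minmax equilibrium. Here $S=0$ and $\spec(J_\tau)=\{0,2(\tau-\rho^2)\}$. The origin is unstable for $\tau<\rho^2$, and linearization is inconclusive for larger $\tau$. Theorem~\ref{thm:nonlinear} will show that it is asymptotically stable for every $\tau>\rho^2$.
\end{example}

\subsection{Necessary and Sufficient Conditions for Stability}
Subtracting $\frac w2\|x_2-x_2^\ast\|^2$ from $f$ produces the Schur complement
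\[
\cS(w)=A+B(C+wI)^{-1}B^\top .
\]
This $n_1\times n_1$ matrix is defined for all small complex $w\neq0$, even if $C$ is singular.

\begin{theorem}\label{thm:large}
Let $x^\ast$ be any critical point of $f$. There is a finite $\tau^\ast$ such that $x^\ast$ is $\tau$-stable for all $\tau>\tau^\ast$ if and only if
\begin{enumerate}
\item[(i)] $H$ is nonsingular,
\item[(ii)] $C\succeq0$, and
\item[(iii)] $\spec(\cS(it))\subset\Cp$ for all sufficiently small $t>0$.
\end{enumerate}
If one of these conditions fails, there is a finite $\tau_0$ such that $x^\ast$ is not $\tau$-stable for any $\tau>\tau_0$.
\end{theorem}

If $C$ and $S$ are nonsingular, then (i) holds and $\cS(it)\to S$. The conditions then reduce to $C\succ0$ and $S\succ0$, which is the theorem of \citet{FR}.

To interpret (iii) in general, let $\Pi$ be the orthogonal projector onto $\ker C$ and let $C^+$ be the pseudoinverse of $C$. Then
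\begin{equation}\label{eq:expansion}
w\cS(w)=B\Pi B^\top+w(A+BC^+B^\top)+O(w^2)
\end{equation}
is holomorphic near $0$ and symmetric for real $w$. By Rellich's theorem, the eigenvalues of $\cS(w)$ form $n_1$ \emph{branches}
\[
\sigma_j(w)=\sum_{k\geq-1}s_{j,k}w^k,\qquad s_{j,k}\in\R .
\]
The residues $s_{j,-1}\geq0$ are the eigenvalues of $B\Pi B^\top$. By first-order perturbation theory, the numbers $s_{j,0}$ are the eigenvalues of the compressions of $A+BC^+B^\top$ to the corresponding eigenspaces.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:large}]
The eigenvalues of $-J_\tau/\tau$ that stay away from zero account for (ii). The others solve the scalar equations $\sigma_j(w)/w=-\tau$. A branch without a pole gives one real solution. A branch with a pole gives a conjugate pair that approaches zero tangentially to the imaginary axis. A conformal change of variable shows that the sign of $\Re\sigma_j(it)$ determines the side of the axis on which the pair lies, whatever the order of tangency. See Appendix~\ref{app:large}.
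\end{proof}

\begin{proposition}\label{prop:depth}
\begin{enumerate}
\item[(a)] Condition (iii) holds if and only if, for each $j$, the list $(-1)^ms_{j,2m}$, $m=0,1,\dots,n_1n_2$, has a nonzero entry and its first nonzero entry is positive.
\item[(b)] For each $m\geq1$ there are two quadratic games with $n_1=n_2=2m+1$ that satisfy (i) and (ii) and have the same pairs $(s_{j,-1},s_{j,0})$. In both, one branch has $s_{j,k}=0$ for $0\leq k<2m$, and all others have $s_{j,0}=1$. The origin is $\tau$-stable for all large $\tau$ in one game and for no large $\tau$ in the other.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:depth}. The test is therefore finite, but the list in (a) cannot be cut off at a length independent of the dimension. We now characterize stability at one given ratio.

\begin{theorem}\label{thm:tilt}
Let $x^\ast$ be any critical point and let $\tau>0$. Then $x^\ast$ is $\tau$-stable if and only if there is a matrix $K\in\R^{n_1\times n_2}$ with $\|K\|<\tau^{-1/2}$ such that the origin is a differential Nash equilibrium of the tilted game
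\[
(u,v)\mapsto f(x_1^\ast+u+Kv,\;x_2^\ast+\tau K^\top u+v).
\]
\end{theorem}

In the tilted game, each player's deviation draws a linear reply from the other. The follower's reply may have slope up to $\sqrt\tau$, and the leader's only up to $1/\sqrt\tau$. This is how an order of play emerges as $\tau$ grows.

\begin{proof}[Proof Sketch]
After rescaling, the Jacobian is self-adjoint for the indefinite form $\Sigma$. As in \citet{Wil}, one can choose a Lyapunov matrix with $P=\Sigma P^{-1}\Sigma$. The two eigenspaces of $\Sigma P$ are the directions in which the players move in the tilted game. See Appendix~\ref{app:tilt}.
\end{proof}

\begin{corollary}\label{cor:near}
A $\tau$-stable point $x^\ast$ is a differential Stackelberg equilibrium of the sheared game $f(x_1+K(x_2-x_2^\ast),x_2)$ for some $K$ with $\|K\|<\tau^{-1/2}$. Moreover, whenever $J_\tau$ has no eigenvalue with negative real part,
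\begin{equation}\label{eq:near}
\lambda_{\max}(D_2^2f(x^\ast))\leq\frac{2\|B\|}{\sqrt\tau}+\frac{\|A\|}{\tau}.
\end{equation}
\end{corollary}

\begin{proof}
Let $x^\ast$ be $\tau$-stable. By Theorem~\ref{thm:tilt}, $H$ is positive definite on an $n_1$-dimensional subspace and negative definite on $\{(Kv,v)\}$. It thus has $n_1$ positive and $n_2$ negative eigenvalues. The Hessian of the sheared game is congruent to $H$, and its lower right block is
\[
K^\top AK+K^\top B+B^\top K-C\prec0 .
\]
Its Schur complement must then be positive definite. The same inequality gives \eqref{eq:near}. If $\spec(J_\tau)$ lies only in the closed right half-plane, apply this to the blocks $A+\epsilon I$, $B$, $C+\epsilon I/\tau$, whose Jacobian is $J_\tau+\epsilon I$, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Optimal Thresholds for Instability of Spurious Points}
Let $L\geq\max\{\|A\|,\|B\|,\|C\|\}$. When they are finite, define
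\[
\bar\kappa=L\|C^{-1}\|,\qquad \kappa=\frac{L}{|\lambda_{\min}(C)|},\qquad \tau^\ast(\kappa)=\bigl(\kappa+\sqrt{\kappa^2+\kappa}\bigr)^2 .
\]
We have $1\leq\kappa\leq\bar\kappa$, with $\kappa=\bar\kappa$ if $C\succ0$. The number $\kappa$ can be finite when $C$ is singular.

\begin{theorem}\label{thm:threshold}
Let $x^\ast$ be a critical point, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $C$ is nonsingular and $\tau>\|C^{-1}B^\top\|^2$, which is the case if $\tau>\bar\kappa^2$;
\item[(b)] $\lambda_{\min}(C)\neq0$ and $\tau>\tau^\ast(\kappa)$.
\end{enumerate}
Then $x^\ast$ is $\tau$-stable if and only if it is a differential Stackelberg equilibrium. Both thresholds are optimal, in the following sense.
\begin{enumerate}
\item[(c)] For every $\bar\kappa>1$ and $0<\tau_0<\bar\kappa^2$, some quadratic game with this $\bar\kappa$ has a critical point with $\lambda_{\min}(C)<0$ that is $\tau$-stable for all $\tau\in(0,\tau_0]$.
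\item[(d)] For every $\kappa\geq1$ and $1<\tau<\tau^\ast(\kappa)$, some quadratic game with this $\kappa$ has a $\tau$-stable critical point with $\lambda_{\min}(C)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Under (a), a quadratic form congruent to $\diag(S,C)$ decreases along the linearized flow. Case (b) adds \eqref{eq:near}. A game in three variables proves (c). For (d), we make the characteristic polynomial a perfect square, using a contraction whose spectrum is negative although its numerical range reaches almost to $1$. See Appendix~\ref{app:threshold}.
\end{proof}

The matrix $C^{-1}B^\top$ is the derivative of the follower's implicit response, so the threshold in (a) is the squared slope of that response. No threshold depends on $S$ or on the dimension. For $\tau_0\geq1$, the points in (c) are spurious attractors of the dynamics without timescale separation. Parts (a) and (c) thus settle the worst-case form of the question in \citet[Sec.~3.3]{FR}.

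\section{Provable Convergence of GDA without Nondegeneracy}\label{sec:convergence}

\subsection{Convergence to Local Minmax Equilibria}
By Example~\ref{ex:singular}, an equivalence between stability and local minmax optimality needs some condition on the follower. The following one is weaker than nonsingularity of $C$.

\begin{definition}
A critical point $x^\ast$ is \emph{$\rho$-regular} if there is a function $\Phi(x_1)$, with Lipschitz gradient near $x_1^\ast$, such that
\begin{equation}\label{eq:regular}
\|D_1f(x)-\nabla\Phi(x_1)\|\leq\rho\|D_2f(x)\|\qquad\text{for all $x$ near $x^\ast$.}
\end{equation}
\end{definition}

If $C$ is nonsingular, $x^\ast$ is $\rho$-regular for every $\rho>\|C^{-1}B^\top\|$ (Lemma~\ref{lem:regular}). Any $C^2$ game $\Phi(x_1)+\Psi(x_2-Mx_1)$ satisfies \eqref{eq:regular} with $\rho=\|M\|$. This includes games such as $x_1^6-(x_2-x_1)^4$, whose entire Hessian vanishes at the origin.

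\begin{theorem}\label{thm:nonlinear}
Let $x^\ast$ be $\rho$-regular and let $\tau>\rho^2$. There is $\bar\gamma>0$ such that the following statements hold for the flow \eqref{eq:flow}, and for $\tau$-\gda{} with any $\gamma_1\in(0,\bar\gamma)$.
\begin{enumerate}
\item[(a)] The point $x^\ast$ is asymptotically stable if and only if it is a local minmax equilibrium and an isolated critical point.
\item[(b)] If $f$ and $\Phi$ are real analytic, then $x^\ast$ is Lyapunov stable if and only if it is a local minmax equilibrium. In that case, every trajectory starting close enough to $x^\ast$ converges to a local minmax equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For $\tau>\rho^2$, the dynamics are a descent method for $V=2\Phi-f$. Inequality \eqref{eq:regular} also lets us follow the level sets of $f-\Phi$ as $x_1$ varies. This identifies the local minimizers of $V$ with the local minmax equilibria. See Appendix~\ref{app:nonlinear}.
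\end{proof}

Example~\ref{ex:flat} shows that $\rho^2$ cannot be lowered.

\begin{corollary}
Under hypothesis (a) or (b) of Theorem~\ref{thm:threshold}, conclusion (a) of Theorem~\ref{thm:nonlinear} holds. Conclusion (b) holds if $f$ is real analytic.
\end{corollary}

\begin{proof}
Under hypothesis (a), use Lemma~\ref{lem:regular}. Hypothesis (b) implies hypothesis (a) if $C\succ0$. If $\lambda_{\min}(C)<0$, then $x^\ast$ is not a local minmax equilibrium. In that case \eqref{eq:near} fails for $\tau>\tau^\ast(\kappa)$, so $x^\ast$ is not Lyapunov stable either.
\end{proof}

\subsection{Convergence with a Fixed Follower Step Size}
In practice one often fixes $\gamma_2$ and decreases $\gamma_1=\gamma_2/\tau$. When $C$ is singular, the discretization then changes the criterion.

\begin{theorem}\label{thm:discrete}
Let $x^\ast$ be any critical point, and fix $\gamma_2>0$ with $\gamma_2\|C\|<1$. Put $R(z)=1+z$ for $\tau$-\gda{} and $R(z)=1+z+z^2$ for extragradient. Let $w_t$ be the solution of $R(\gamma_2w)=e^{it}$ near $w=0$. The Jacobian of the update at $x^\ast$ has spectral radius below $1$ for all large $\tau$ if and only if $H$ is nonsingular, $C\succeq0$, and
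\[
\spec\bigl(iw_t^{-1}\cS(w_t)\bigr)\subset\Cp\qquad\text{for all sufficiently small }t>0 .
\]
Otherwise its spectral radius is at least $1$ for all large $\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:large}. Since $\gamma_2w_t=it\mp t^2/2+O(t^3)$, the real parts in the criterion are
\[
\gamma_2(s_{j,0}\mp\gamma_2s_{j,-1})/t+O(1),
\]
with the upper sign for $\tau$-\gda. The leading term is the test used by \citet{CKK}. Theorem~\ref{thm:discrete} also decides the cases in which that term vanishes.

\section{Related Work}\label{sec:related}

\subsection{Machine Learning and Learning in Games}
\paragraph{Size of the ratio.} \citet{LFDJ} showed that a differential Stackelberg equilibrium is $\tau$-stable for $\tau>\kappa$, and that this is optimal in the worst case. Theorem~\ref{thm:threshold} supplies the optimal thresholds for the converse direction. \citet{Ha} proved that a ratio quadratic in the condition number is needed to guarantee stationarity when the follower satisfies a global Polyak--\L{}ojasiewicz inequality. In that class, the follower is at a maximum at every critical point, so the spurious attractors of Theorem~\ref{thm:threshold} do not occur.

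\paragraph{Degenerate critical points.} The closest work to Theorems~\ref{thm:large} and~\ref{thm:discrete} is that of \citet{CKK}. They identified the three scales of eigenvalues that appear in our proof. Their tests use the \emph{hemicurvature} of the oscillatory eigenvalues, which is $s_{j,0}/(2s_{j,-1})$ in our notation, and their equivalences for extragradient quantify over intervals of step sizes. The two games in Proposition~\ref{prop:depth}(b) have the same hemicurvatures and opposite behavior under the flow. \citet{WC} treat degenerate points with $A\succeq0$ and $C\succeq0$.

\paragraph{Other learning dynamics.} \citet{KK} and \citet{HS} reach more non-strict equilibria by changing the algorithm. \citet{CCKT} construct a multiscale grid search under which a local minmax equilibrium attracts a neighborhood exactly when it is an isolated critical point. Theorem~\ref{thm:nonlinear}(a) shows that, at regular points, plain gradient descent-ascent has the same attractors. Its Lyapunov function belongs to the family $\Phi+\alpha(\Phi-f)$ used by \citet{YKH} to prove convergence rates.

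\subsection{Historical Perspective: Dynamical Systems and Control}
The matrix fact behind Theorem~\ref{thm:tilt} is classical. \citet{Wil} showed that a passive reciprocal system has a storage function compatible with its signature; see \citet{SS} for a recent account. We include a direct proof. What we add is the interpretation for games and the resulting optimal bound \eqref{eq:near}.

Following the eigenvalue branches of a transfer matrix along the imaginary axis is the idea of the generalized Nyquist criterion \citep{MP}. For $C=0$, Theorem~\ref{thm:large} concerns oscillators with small indefinite damping, for which \citet{FZ} and \citet{LLR} give sufficient conditions. The construction in Theorem~\ref{thm:threshold}(d) uses the familiar symmetric factorization of a matrix polynomial \citep{GLR}. Theorem~\ref{thm:nonlinear}(b) is a minmax counterpart of the theorem of \citet{AK} on analytic gradient flows. We use their argument and its discrete form \citep{AMA}.

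\section{Discussion}\label{sec:discussion}
We have characterized linear stability for large timescale separation at every critical point. When the top eigenvalue of the follower's Hessian is nonzero, we have also found the optimal worst-case ratio beyond which the stable points are exactly the equilibria. That ratio is quadratic in the condition number because spurious points persist long after the equilibria have become stable.

Two questions are left open. The games in Theorem~\ref{thm:threshold}(d) grow in dimension as $\tau$ approaches $\tau^\ast(\kappa)$, and we do not determine the optimal threshold in a fixed dimension. We also do not characterize nonlinear stability at points that are not regular and where linearization is inconclusive.

\begin{thebibliography}{99}\small
\bibitem[Absil and Kurdyka(2006)]{AK} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55, 2006.
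\bibitem[Absil et~al.(2005)]{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem[Chae et~al.(2024)]{CKK} J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. \emph{ICLR}, 2024. arXiv:2305.16242.
\bibitem[Chen et~al.(2026)]{CCKT} Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.
\bibitem[Daskalakis and Panageas(2018)]{DP} C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. \emph{NeurIPS}, 2018.
\bibitem[Fiez and Ratliff(2020)]{FR} T. Fiez and L. J. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.
\bibitem[Freitas and Zuazua(1996)]{FZ} P. Freitas and E. Zuazua. Stability results for the wave equation with indefinite damping. \emph{J. Differential Equations}, 132, 1996.
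\bibitem[Gohberg et~al.(1982)]{GLR} I. Gohberg, P. Lancaster, and L. Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.
\bibitem[Ha(2026)]{Ha} J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P\L{} min-max games. arXiv:2610.07814, 2026.
\bibitem[Hu and Simchi-Levi(2026)]{HS} H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.
\bibitem[Jin et~al.(2020)]{JNJ} C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? \emph{ICML}, 2020.
\bibitem[Kato(1995)]{Kat} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.
\bibitem[Khalil(2002)]{Kha} H. K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.
\bibitem[Kim and Kim(2024)]{KK} K. Kim and D. Kim. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. \emph{ICML}, 2024.
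\bibitem[Li et~al.(2022)]{LFDJ} H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. \emph{ICML}, 2022. arXiv:2207.00957.
\bibitem[Liu et~al.(2000)]{LLR} K. Liu, Z. Liu, and B. Rao. On an abstract linear elastic system with indefinite damping. \emph{ESAIM: Proceedings}, 8, 2000.
\bibitem[\L{}ojasiewicz(1965)]{Loj} S. \L{}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES notes, 1965.
\bibitem[MacFarlane and Postlethwaite(1977)]{MP} A. G. J. MacFarlane and I. Postlethwaite. The generalized Nyquist stability criterion and multivariable root loci. \emph{Int. J. Control}, 25, 1977.
\bibitem[Mazumdar et~al.(2020)]{MRS} E. Mazumdar, L. J. Ratliff, and S. S. Sastry. On gradient-based learning in continuous games. \emph{SIAM J. Math. Data Sci.}, 2, 2020.
\bibitem[Shali and Sepulchre(2025)]{SS} B. M. Shali and R. Sepulchre. Passive and reciprocal linear time-and-space-invariant systems. arXiv:2511.07258, 2025.
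\bibitem[Wang and Chizat(2023)]{WC} G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. \emph{NeurIPS}, 2023.
\bibitem[Willems(1972)]{Wil} J. C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45, 1972.
\bibitem[Yang et~al.(2020)]{YKH} J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:large} and Theorem~\ref{thm:discrete}}\label{app:large}
We prove the two results together. Let $R(z)$ be $e^z$, $1+z$ or $1+z+z^2$. Fix $\gamma>0$ with $\gamma\|C\|<1$, taking $\gamma=\gamma_2$ in the last two cases. Call $w\in\mathbb C$ \emph{damped} if $|R(\gamma w)|<1$. In each case, the stability property in question says that all eigenvalues of $-J_\tau/\tau$ are damped.

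Let $\omega$ be the local inverse at $0$ of $w\mapsto\log R(\gamma w)$. It has real Taylor coefficients, and $\omega(\zeta)=\zeta/\gamma+O(\zeta^2)$. The point $\omega(\zeta)$ is damped exactly when $\Re\zeta<0$. Put
\[
\psi_j(\zeta)=\frac{\sigma_j(\omega(\zeta))}{\omega(\zeta)},\qquad d_j(t)=\Re\bigl(i\psi_j(it)\bigr).
\]
For $R(z)=e^z$ we have $d_j(t)=(\gamma/t)\Re\sigma_j(it/\gamma)$. In the other cases $\omega(it)=w_t$. The third condition of either theorem therefore says that every $d_j$ is positive for small $t>0$. Since $t^2d_j(t)$ is real analytic at $0$, each $d_j$ has a constant sign, possibly zero, for small $t>0$.

If $H$ is singular, then $0$ is an undamped eigenvalue for every $\tau$. Assume from now on that $H$ is nonsingular.

\paragraph{Eigenvalues away from zero.} The eigenvalues of $-J_\tau/\tau$ are the roots of
\[
\chi_\tau(w)=\det\bmat{wI+A/\tau&B/\tau\\-B^\top&wI+C}.
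\]
As $\tau\to\infty$, this monic polynomial tends to $w^{n_1}\det(wI+C)$. So, counting multiplicity, one root tends to $-c$ for each nonzero eigenvalue $c$ of $C$, and all other roots tend to $0$. For each of the three functions, $|R(z)|<1$ on $(-1,0)$ and $|R(z)|>1$ on $(0,1)$. If $C\not\succeq0$, some root is therefore undamped for every large $\tau$. If $C\succeq0$, the roots with nonzero limits are damped for every large $\tau$.

\paragraph{Reduction to scalar equations.} For small $w\neq0$, the Schur determinant formula gives
\[
\chi_\tau(w)=\det(wI+C)\prod_{j=1}^{n_1}\bigl(w+\sigma_j(w)/\tau\bigr).
\]
Since $\chi_\tau(0)\neq0$, the small roots are exactly the small nonzero solutions of
\begin{equation}\label{eq:scalar}
\sigma_j(w)=-\tau w,\qquad j=1,\dots,n_1 .
\end{equation}
We also have
\[
\det(wI+C)\prod_j\sigma_j(w)=\det\bmat{A&B\\-B^\top&wI+C}\longrightarrow(-1)^{n_2}\det H\neq0\qquad(w\to0).
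\]
The first factor on the left vanishes to order $k=\dim\ker C$. By \eqref{eq:expansion}, at most $k$ branches have a pole, and these poles are simple. Hence exactly $k$ branches have a pole, and no other branch vanishes at $0$.

It remains to prove the following claim for each $j$. If $d_j$ is positive for small $t>0$, the small solutions of \eqref{eq:scalar} are damped for every large $\tau$. Otherwise there is an undamped small solution for every large $\tau$.

\paragraph{Branches without a pole.} Apply the implicit function theorem to $w+\epsilon\sigma_j(w)=0$ with $\epsilon=1/\tau$. There is exactly one small solution. It is real, and it equals $-s_{j,0}/\tau+O(\tau^{-2})$, where $s_{j,0}\neq0$. For large $\tau$ it is damped exactly when $s_{j,0}>0$. Since $d_j(t)=\gamma s_{j,0}/t+O(1)$, the claim holds.

\paragraph{Branches with a pole.} Now $\psi_j(\zeta)=\gamma^2s_{j,-1}\zeta^{-2}(1+O(\zeta))$, with real coefficients and $s_{j,-1}>0$. We can therefore write $\psi_j=\varphi^{-2}$, where $\varphi$ is holomorphic near $0$ and real on the real axis, with $\varphi(0)=0$ and $\varphi'(0)>0$. With $w=\omega(\zeta)$, equation \eqref{eq:scalar} becomes $\varphi(\zeta)=\pm i\tau^{-1/2}$. Its small solutions are
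\[
\xi_\tau\pm it_\tau=\varphi^{-1}(\pm i\tau^{-1/2}),\qquad t_\tau\sim\frac{\tau^{-1/2}}{\varphi'(0)}>0 .
\]
Near the origin $\Re\varphi'>0$, so $\xi\mapsto\Re\varphi(\xi+it_\tau)$ is strictly increasing there. It vanishes at $\xi_\tau$. Thus $\xi_\tau<0$ if and only if $\Re\varphi(it_\tau)>0$. On the other hand,
\[
d_j(t)=-\Im\bigl(\varphi(it)^{-2}\bigr)=\frac{2\,\Re\varphi(it)\,\Im\varphi(it)}{|\varphi(it)|^4},
\]
and $\Im\varphi(it)>0$ for small $t>0$. So the two solutions are damped if and only if $d_j(t_\tau)>0$. Since $t_\tau\to0$, the claim follows, and with it both theorems.\qed

\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}
\paragraph{Part (a).} We have $\Re\sigma_j(it)=\sum_{m\geq0}(-1)^ms_{j,2m}t^{2m}$. It suffices to show that $\sigma_j(w)+\sigma_j(-w)$ either vanishes identically or vanishes to order at most $2n_1n_2$ at $0$.

The functions $\nu_{jl}(w)=\sigma_j(w)+\sigma_l(-w)$ are the eigenvalues of
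\[
\cS(w)\otimes I+I\otimes\cS(-w)=X_0+X_1(wI+E)^{-1}X_2,\qquad E=\diag(C\otimes I_{n_1},-I_{n_1}\otimes C),
\]
for suitable constant matrices $X_0,X_1,X_2$. Therefore
\[
\det(wI+E)\prod_{j,l}\bigl(z+\nu_{jl}(w)\bigr)=\det\bmat{zI+X_0&X_1\\-X_2&wI+E}
\]
is a polynomial in $(z,w)$ of degree at most $2n_1n_2$ in $w$. The coefficient of the lowest power of $z$ that occurs is
\[
\det(wI+E)\prod_{\nu_{jl}\not\equiv0}\nu_{jl}(w).
\]
This nonzero polynomial vanishes to order at most $2n_1n_2$ at $0$. With $k=\dim\ker C$, the determinant vanishes to order $2n_1k$. At most $2n_1k$ of the functions $\nu_{jl}$ have a pole, and each pole is simple. Hence every $\nu_{jl}\not\equiv0$ vanishes to order at most $2n_1n_2$. Take $l=j$.

\paragraph{Part (b).} Fix $\varepsilon\in\{1,-1\}$. Let $\Delta=\diag(1,-1,2,-2,\dots,m,-m)$, and let $A'$ be block diagonal with $m$ blocks equal to $\bigl[\begin{smallmatrix}1&\sqrt2\\\sqrt2&1\end{smallmatrix}\bigr]$. For a vector $a\in\R^{2m}$ to be chosen, put
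\[
G=(m+1)I-\diag(0,\Delta),\qquad A=\bmat{0&a^\top\\a&A'},\qquad B=G^{1/2},\qquad C=0 .
\]
The diagonal entries of $G$ are $1,\dots,2m+1$ in some order. So $H$ is nonsingular, $w\cS(w)=G+wA$, and $(s_{j,-1},s_{j,0})=(G_{jj},A_{jj})$. These pairs do not depend on $a$, and $s_{j,0}=1$ for $j\geq2$.

If the $l$th block of $a$ is $r_l(1,\pm1)$, then inverting the $2\times2$ blocks gives
\[
\vartheta(w):=a^\top(\Delta-wA')^{-1}a=\sum_{l=1}^m\frac{r_l^2(2\mp2\sqrt2)\,w}{l^2+w^2}.
\]
The coefficients $r_l^2(2\mp2\sqrt2)$ can be arbitrary real numbers. By partial fractions in $w^2$, we can choose $a$ so that
\[
\vartheta(w)=\frac{\varepsilon(-1)^mw^{2m-1}}{\prod_{l=1}^m(l^2+w^2)}.
\]
Write $w\sigma_1(w)=m+1+\nu(w)$ with $\nu(0)=0$. Taking a Schur complement in the eigenvalue equation for $G+wA$ gives
\[
\nu=w^2a^\top(\nu I+\Delta-wA')^{-1}a=w^2\bigl(\vartheta(w)+O(\nu)\bigr).
\]
Thus $\nu=w^2\vartheta(w)(1+O(w^2))$, and
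\[
\sigma_1(w)=\frac{m+1}{w}+\frac{\varepsilon(-1)^m}{(m!)^2}w^{2m}+O(w^{2m+2}).
\]
Condition (iii) holds for $\varepsilon=1$ and fails for $\varepsilon=-1$. Theorem~\ref{thm:large} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:tilt}}\label{app:tilt}
Let $T=\Lambda_\tau^{1/2}$, $\hat H=THT$ and $M=T^{-1}J_\tau T=\Sigma\hat H$. Note that $M^\top\Sigma=\Sigma M=\hat H$. For $\hat K=\sqrt\tau K$, set
\begin{equation}\label{eq:graphs}
E_+=\{(u,\hat K^\top u):u\in\R^{n_1}\},\qquad E_-=\{(\hat Kv,v):v\in\R^{n_2}\}.
\end{equation}
Then $TE_+=\{(u,\tau K^\top u)\}$ and $TE_-=\{(Kv,v)\}$. The condition in the theorem therefore says that $\|\hat K\|<1$ and that $\pm\hat H$ is positive definite on $E_\pm$.

\paragraph{The condition implies stability.} The subspaces $E_\pm$ are $\Sigma$-orthogonal, and $\pm\Sigma$ is positive definite on $E_\pm$. In particular they are complementary. Writing $z=z_++z_-$, define $Pz=\Sigma(z_+-z_-)$. Then $y^\top Pz=y_+^\top\Sigma z_+-y_-^\top\Sigma z_-$, so $P$ is symmetric and positive definite. For $z\neq0$,
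\[
z^\top PMz=(z_+-z_-)^\top\hat H(z_++z_-)=z_+^\top\hat Hz_+-z_-^\top\hat Hz_->0 .
\]
Lyapunov's theorem gives $\spec(M)\subset\Cp$.

\paragraph{Stability implies the condition.} By Lyapunov's theorem, for some $\alpha>0$ the convex set
\[
\mathcal P=\{P\succ0:PM+M^\top P\succeq2\alpha P\}
\]
contains a matrix $P_0$. It is invariant under $P\mapsto P^\sharp=\Sigma P^{-1}\Sigma$, because
\[
P^\sharp M+M^\top P^\sharp-2\alpha P^\sharp=\Sigma P^{-1}(M^\top P+PM-2\alpha P)P^{-1}\Sigma .
\]
So the iterates $P_{k+1}=\frac12(P_k+P_k^\sharp)$ stay in $\mathcal P$. The matrices $N_k=\Sigma P_k$ obey $N_{k+1}=\frac12(N_k+N_k^{-1})$, which is Newton's iteration for the matrix sign function. The matrix $N_0$ is similar to $P_0^{1/2}\Sigma P_0^{1/2}$, so it is diagonalizable with real nonzero eigenvalues. In its eigenbasis, each eigenvalue converges to its sign. Thus $N_k\to N$ with $N^2=I$. The limit $P=\Sigma N$ of the $P_k$ is positive semidefinite and invertible, so it lies in $\mathcal P$.

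Let $E_\pm=\ker(N\mp I)$. These subspaces are complementary. For nonzero $z\in E_\pm$ we have $Pz=\pm\Sigma z$, and hence
\[
\pm z^\top\Sigma z=z^\top Pz>0,\qquad \pm z^\top\hat Hz=z^\top PMz\geq\alpha z^\top Pz>0 .
\]
The first relation gives $\dim E_+\leq n_1$ and $\dim E_-\leq n_2$, so equality holds in both. It also shows that $E_-$ is a graph $\{(\hat Kv,v)\}$ with $\|\hat K\|<1$. For $z_\pm\in E_\pm$, the symmetry of $P$ gives $z_+^\top\Sigma z_-=z_+^\top Pz_-=-z_+^\top\Sigma z_-$. So $E_+$ is the $\Sigma$-orthogonal complement of $E_-$, and both have the form \eqref{eq:graphs}.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\paragraph{Case (a).} If $S$ is singular, then so is $J_\tau$, and neither property holds. Let $S$ be nonsingular. For a vector $x=(x_1,x_2)$, put
\[
p=Sx_1,\quad q=B^\top x_1-Cx_2,\quad e=-BC^{-1}q,\quad V(x)=\tfrac12x_1^\top Sx_1+\tfrac12q^\top C^{-1}q .
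\]
Then $J_\tau x=(p+e,-\tau q)$ and $\nabla V=(p-e,-q)$. Hence
\[
\langle\nabla V,J_\tau x\rangle=\|p\|^2-\|e\|^2+\tau\|q\|^2\geq\|p\|^2+(\tau-\|C^{-1}B^\top\|^2)\|q\|^2 .
\]
The right side is positive for $x\neq0$. By Lyapunov's theorem, $x^\ast$ is $\tau$-stable if and only if $V$ is positive definite. Since $(x_1,q)$ are linear coordinates, this means $S\succ0$ and $C\succ0$.

\paragraph{Case (b).} If $\lambda_{\min}(C)>0$, then $\kappa=\bar\kappa$ and case (a) applies. Solving a quadratic in $\sqrt\tau$ shows that $\tau^\ast(\kappa)$ is the unique solution of
\begin{equation}\label{eq:root}
\frac2{\sqrt\tau}+\frac1\tau=\frac1\kappa ,
\end{equation}
whose left side is decreasing. If $\lambda_{\min}(C)=-L/\kappa$ and $\tau>\tau^\ast(\kappa)$, then \eqref{eq:near} fails. So $x^\ast$ is neither $\tau$-stable nor a differential Stackelberg equilibrium.

\paragraph{Part (c).} Take $L=1$ and $\mu=1/\bar\kappa$. Choose $c\in(\mu,1)$ with $\tau_0\mu c<1$. Let
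\[
A=0\in\R,\qquad B=\bmat{b_1&b_2},\quad b_1^2+b_2^2=1,\qquad C=\diag(-\mu,c).
\]
The number $d=b_1^2c-b_2^2\mu$ ranges over $[-\mu,c]$. Choose $B$ so that $0<d<(c-\mu)(1-\tau_0\mu c)$. Direct expansion gives
\[
\tau\det(wI+J_\tau/\tau)=\tau w^3+\tau(c-\mu)w^2+(1-\tau\mu c)w+d .
\]
A cubic $a_3w^3+a_2w^2+a_1w+a_0$ with positive coefficients has all its roots in the open left half-plane exactly when $a_2a_1>a_3a_0$. These conditions hold for every $\tau\in(0,\tau_0]$.

\paragraph{Part (d).} Take $L=1$ and fix $r\in(\tau^{-1/2},1)$. Let $Z$ be the $m\times m$ nilpotent shift, with ones on the superdiagonal and zeros elsewhere. For $\beta\in[0,1]$, let
\[
W=(\beta Z-rI)(I-r\beta Z)^{-1}.
\]
Its only eigenvalue is $-r$. Also $\|W\|\leq1$, because for every vector $y$,
\[
\|(I-r\beta Z)y\|^2-\|(\beta Z-rI)y\|^2=(1-r^2)(\|y\|^2-\beta^2\|Zy\|^2)\geq0 .
\]
Consider the quadratic game with
\[
A=-I,\qquad B=W,\qquad -C=\tau^{-1}I+\tau^{-1/2}(W+W^\top).
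\]
With $u=\lambda-1$, we have
\[
\det(\lambda I+J_\tau)=\det\bigl(u^2I-u\sqrt\tau(W+W^\top)+\tau W^\top W\bigr)=\det(uI-\sqrt\tau W)^2 .
\]
The only eigenvalue of $-J_\tau$ is therefore $1-r\sqrt\tau<0$. The origin is $\tau$-stable for all $m$ and $\beta$.

It remains to arrange that $\lambda_{\max}(-C)=1/\kappa$. At $\beta=0$, this eigenvalue is $\tau^{-1}-2r\tau^{-1/2}<0$. At $\beta=1$, we have $W-I=(1+r)(I-rZ)^{-1}(Z-I)$. The unit vector $v=m^{-1/2}(1,\dots,1)$ satisfies $\|Zv-v\|=m^{-1/2}$. Testing with $v$ gives, at $\beta=1$,
\[
\lambda_{\max}(-C)\geq\frac1\tau+\frac2{\sqrt\tau}\Bigl(1-\frac{1+r}{(1-r)\sqrt m}\Bigr).
\]
Since $\tau<\tau^\ast(\kappa)$, \eqref{eq:root} shows that this exceeds $1/\kappa$ for large $m$. By continuity, some $\beta$ gives $\lambda_{\max}(-C)=1/\kappa\leq1$. Finally, $\lambda_{\min}(-C)\geq\tau^{-1}-2\tau^{-1/2}\geq-1$, so all three blocks have norm at most $1$.\qed

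\section{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

\begin{lemma}\label{lem:regular}
If $C$ is nonsingular, then $x^\ast$ is $\rho$-regular for every $\rho>\|C^{-1}B^\top\|$. If $f$ is analytic, $\Phi$ can be taken analytic.
\end{lemma}

\begin{proof}
Let $h$ be the implicit function with $D_2f(x_1,h(x_1))=0$ and $h(x_1^\ast)=x_2^\ast$, and set $\Phi(x_1)=f(x_1,h(x_1))$. Both are analytic if $f$ is. In general $\nabla\Phi(x_1)=D_1f(x_1,h(x_1))$ is $C^1$. With $\eta=x_2-h(x_1)$, we have
\[
D_1f(x)-\nabla\Phi(x_1)=\bar B\eta,\qquad D_2f(x)=-\bar C\eta,
\]
where $\bar B$ and $\bar C$ are the averages of $D_{12}f$ and $-D_2^2f$ over the segment from $(x_1,h(x_1))$ to $x$. As $x\to x^\ast$, $\bar B\bar C^{-1}\to BC^{-1}$, which gives \eqref{eq:regular}.
\end{proof}

\begin{lemma}\label{lem:min}
A $\rho$-regular critical point is a local minmax equilibrium if and only if it is a local minimizer of $V(x)=2\Phi(x_1)-f(x)$.
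\end{lemma}

\begin{proof}
Translate and add constants so that $x^\ast=0$ and $f(0)=\Phi(0)=0$. Put $\tilde f=f-\Phi$, $e=D_1\tilde f$ and $q=D_2\tilde f$, so that $\|e\|\leq\rho\|q\|$ near $0$. We first show that for all small $x_1,x_2,x_1'$ there is $x_2'$ with
\begin{equation}\label{eq:transport}
\tilde f(x_1',x_2')=\tilde f(x_1,x_2),\qquad\|x_2'-x_2\|\leq\rho\|x_1'-x_1\| .
\end{equation}
Let $u=x_1'-x_1$ and $\delta>0$. Solve
\[
y'(s)=-\frac{\langle e,u\rangle\,q}{\|q\|^2+\delta^2},\qquad y(0)=x_2,
\]
with $e$ and $q$ evaluated at $(x_1+su,y(s))$. The speed is at most $\rho\|u\|$, so the solution exists and stays near $0$ for $s\in[0,1]$. Along it,
\[
\Bigl|\frac{d}{ds}\tilde f(x_1+su,y(s))\Bigr|=\frac{|\langle e,u\rangle|\,\delta^2}{\|q\|^2+\delta^2}\leq\frac{\rho\|u\|\delta}2 .
\]
Any limit point $x_2'$ of $y(1)$ as $\delta\downarrow0$ satisfies \eqref{eq:transport}.

Suppose that $0$ is a local minmax equilibrium. Then $\tilde f(0,\cdot)\leq0$ near $0$, and \eqref{eq:transport} with $x_1'=0$ gives $\tilde f\leq0$ on a full neighborhood of $0$. For a small $\epsilon$ and all $x_1$ near $0$, it follows that $0\leq\max_{\|x_2\|\leq\epsilon}f(x_1,x_2)\leq\Phi(x_1)$. Hence $V=\Phi-\tilde f\geq0$ near $0$.

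Conversely, suppose that $V\geq0$ near $0$. Then $f(0,x_2)=-V(0,x_2)\leq0$ for small $x_2$. By \eqref{eq:transport}, starting from the origin, each small $x_1$ has an $x_2$ with $\|x_2\|\leq\rho\|x_1\|$ and $\tilde f(x_1,x_2)=0$. At that point $f=\Phi=V\geq0$. So $0$ is a local minmax equilibrium.
\end{proof}

We now prove the theorem, keeping this normalization and notation.

\paragraph{Descent.} Let $U$ be an open ball around $0$ on which \eqref{eq:regular} holds and $\nabla V$ has Lipschitz constant $L_V>0$. With $p=\nabla\Phi$, we have $F:=\Lambda_\tau g=(p+e,-\tau q)$ and $\nabla V=(p-e,-q)$. Both are bounded by a constant times $\|(p,q)\|$. So there is $c>0$ such that, on $U$,
\begin{equation}\label{eq:angle}
\langle\nabla V,F\rangle\geq\|p\|^2+(\tau-\rho^2)\|q\|^2\geq c\bigl(\|\nabla V\|^2+\|F\|^2\bigr).
\end{equation}
In particular, $V$ and $f$ have the same critical points in $U$, and $-\dot V\geq c\|\nabla V\|\|\dot x\|$ along the flow. Let $\gamma_1<\bar\gamma:=c/L_V$. If $x$ and $x^+=x-\gamma_1F(x)$ lie in $U$, the Lipschitz bound and \eqref{eq:angle} give
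\begin{equation}\label{eq:descent}
V(x)-V(x^+)\geq\frac{c\gamma_1}2\bigl(\|\nabla V(x)\|^2+\|F(x)\|^2\bigr)\geq c\|\nabla V(x)\|\,\|x^+-x\| .
\end{equation}

\paragraph{Part (a).} An asymptotically stable point is isolated among critical points. Nearby trajectories stay in $U$ and tend to $0$ with $V$ nonincreasing, so $V\geq0$ near $0$. By Lemma~\ref{lem:min}, $0$ is a local minmax equilibrium.

Conversely, let $0$ be a local minmax equilibrium and an isolated critical point. By Lemma~\ref{lem:min}, it is a local minimizer of $V$. It is a strict one, since any other nearby zero of $V$ would be critical. By \eqref{eq:angle} and \eqref{eq:descent}, $V$ is a strict Lyapunov function for both dynamics. Hence $0$ is asymptotically stable.

\paragraph{Part (b).} Shrink $U$ so that $|V|^\theta\leq c_0\|\nabla V\|$ on it and, if $0$ is a local minimizer of $V$, so that $V\geq0$ on it. Choose a closed ball $U'\subset U$ around $0$ that one update maps into $U$.

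Suppose that $0$ is not a local minmax equilibrium. By Lemma~\ref{lem:min}, there are initial points $x^0$ arbitrarily close to $0$ with $V(x^0)<0$. As long as the trajectory remains in $U'$, we have $V\leq V(x^0)$ and hence $\|\nabla V\|\geq|V(x^0)|^\theta/c_0$. By \eqref{eq:angle} or \eqref{eq:descent}, $V$ then decreases at a rate bounded away from zero. Since $V$ is bounded on $U'$, the trajectory leaves $U'$. So $0$ is not Lyapunov stable.

Suppose instead that $0$ is a local minmax equilibrium, so that $V\geq0$ on $U$. The zeros of $V$ in $U$ are rest points. At any other $x\in U'$, concavity of $s\mapsto s^{1-\theta}$ and \eqref{eq:descent} give
\[
V(x)^{1-\theta}-V(x^+)^{1-\theta}\geq(1-\theta)V(x)^{-\theta}\bigl(V(x)-V(x^+)\bigr)\geq\frac{(1-\theta)c}{c_0}\|x^+-x\| .
\]
Similarly, $-\frac d{dt}V^{1-\theta}\geq(1-\theta)cc_0^{-1}\|\dot x\|$ along the flow. The length of a trajectory from $x^0$, up to and including its first exit from $U'$, is therefore at most $c_0V(x^0)^{1-\theta}/((1-\theta)c)$. This bound tends to zero as $x^0\to0$. So trajectories starting close enough never exit, and $0$ is Lyapunov stable.

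These trajectories have finite length, so they converge to rest points in $U'$. Such a point is critical for $V$, and the \L{}ojasiewicz inequality gives $V=0$ there. It is thus a local minimizer of $V$, and it is $\rho$-regular with the same $\Phi$. By Lemma~\ref{lem:min}, it is a local minmax equilibrium.\qed

\end{document}
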